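# OPTIMALITY CONDITIONS WITH SEPARATE CODERIVATIVES OF TANGENT MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lagrange–Fritz John rule is proved for set-valued programs in which each mapping enters only through the approximate coderivative of a pseudo-Lipschitzian first order approximation. The rule allows any finite number of continuous scalar equations whose approximations are directionally differentiable. It also allows one continuous convex-valued constraint whose target is closed, convex and of codimension at most two. The ranges are finite dimensional, the geometric constraint is closed and convex, and no qualification condition is required. The main step shows that, for such approximations in finite dimensions, the separate coderivative qualification condition makes solutions survive all uniformly small continuous perturbations. For three equations treated jointly both statements fail, unless the joint coderivative is convexified.

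2020 *Mathematics Subject Classification.* 49J52, 49J53, 90C29, 90C46.
*Key words and phrases.* Optimality conditions, set-valued mappings, contingent derivatives, coderivatives, metric regularity, stable solutions.

**Introduction.** H.W. Corley [3], D.T. Luc [12] and D.T. Luc and C. Malivert [13] obtained multiplier rules for set-valued programs in terms of a tangent derivative of the pair formed by the objective and the constraint. Their proofs separate convex sets, so they need a convex derivative and a target with interior points. B. El Abdouni and L. Thibault [5] removed both requirements for pseudo-Lipschitzian data, by using the coderivative of each mapping separately. Consider the problem

$$(P)\qquad \text{Minimize } F(x)\quad\text{subject to}\quad x\in S,\quad G(x)\cap D\neq\emptyset,\quad g_1(x)=\dots=g_p(x)=0 .$$

When the ranges are finite dimensional and the equations are treated as in B.S. Mordukhovich [14], their rule provides a nonzero triple $(y^*,z^*,\mu)$ with

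$$0\in D_A^*F(\bar x,\bar y)(y^*)+D_A^*G(\bar x,\bar z)(z^*)+\sum_{i=1}^p\partial_A(\mu_ig_i)(\bar x)+N(S,\bar x). \tag{0.1}$$

Relation (0.1) is no longer a condition on derivatives at $\bar x$. The function $g(x)=x+x^2\sin(1/x)$ has $g'(0)=1$, and yet $0\in\partial_Ag(0)$. Thus (0.1) does not contain the rule of H. Halkin [8], which holds for continuous equations differentiable at the solution only. It is natural to ask whether (0.1) remains true when every mapping is replaced by its contingent derivative.

The known answers either convexify or impose an additional condition. A.D. Ioffe [11] and J.J. Ye [18] use the convex Michel–Penot subdifferential (see also [17]). J.S. Treiman [16] uses a small nonconvex generalized gradient, but needs in addition either Mordukhovich's subdifferential or a pseudo-Lipschitzian behavior of the feasible set. H. Gfrerer [7] uses limiting normals to tangent cones under metric subregularity of the original constraints. The obstacle is that a mapping differs from its derivative by a remainder which, after rescaling, is uniformly small but need not have a small Lipschitz constant. Metric regularity gives no protection against such a remainder. A. Bressan [2], answering a question of H.J. Sussmann, showed that topological and limiting approximations of sets are in general incompatible.

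We show here that the obstacle disappears when the scalar equations are taken separately. Theorem 3.3 establishes (0.1) for tangent mappings $\hat F,\hat G,\hat g_i$, for every $p$ and without qualification condition. The space of the variable is any Banach space and the ranges are finite dimensional. We assume that $S$ and $D$ are closed and convex, that the constraints are continuous with convex values, that the tangent mappings are pseudo-Lipschitzian, and that the $\hat g_i$ are directionally differentiable. If $D$ has codimension at most two, no convex hull appears. In higher codimension only the term in $\hat G$ has to be convexified, and only when $y^*=0$. For the single-valued programs covered, the rule implies Halkin's rule and the separate forms of both the limiting and the Michel–Penot rules (Corollary 3.4).

The central result is Theorem 2.7, on stability under continuous perturbations. The separate qualification condition is not affected when one equation is translated independently of the others. This yields a comparison principle, which allows the equations to be replaced one by one with linear equations. A related rigidity for polyhedral variational inequalities is due to A.L. Dontchev and R.T. Rockafellar [4]. In Section 4 the Hopf map shows that the separation of the equations cannot be given up.

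**1. Preliminaries.** The spaces $Y$ and $Z$ are Euclidean and $X$ is a Banach space. We write $B(a,r)$ for a closed ball, $T(A,a)$ for the contingent cone and $\Pi_C$ for the projection onto a closed convex subset $C$ of a Euclidean space. Directional derivatives $g'(x;v)$ are one-sided.

For $G:X\rightrightarrows Z$ put $\Delta_G(x,z)=d(z,G(x))$. The mapping $G$ is $\gamma$-pseudo-Lipschitzian around a point of its graph if, near that point,

$$|\Delta_G(x,z)-\Delta_G(x',z')|\le\gamma\|x-x'\|+\|z-z'\|. \tag{1.1}$$

In this case $\Delta_G\le(1+\gamma)\,d(\cdot\,;Gr\,G)$ near the same point.

The approximate subdifferential [10] of a locally Lipschitz function is

$$\partial_Af(\bar x)=\bigcap_{L\in\mathcal F}\limsup_{x\to\bar x}\partial^-f_{x+L}(x).$$

Here $\mathcal F$ is the family of finite dimensional subspaces, $\partial^-f_{x+L}$ is the Dini subdifferential of $f$ along $x+L$, and the upper limit is taken with weak-star convergent nets. As in [5], $x^*\in D_A^*G(x,z)(z^*)$ means $(x^*,-z^*)\in\mathbb R_+\partial_Ad(x,z;Gr\,G)$. For a convex set, $N$ is the normal cone of convex analysis.

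In finite dimensions we drop the index $A$. Then $\partial$, $D^*$ and $N$ are the usual limiting constructions, and the following facts hold for closed sets and locally Lipschitz functions.

(A) The mappings $N$ and $\partial$ have closed graphs. Under (1.1), $x^*\in D^*G(x,z)(z^*)$ implies $\|x^*\|\le\gamma\|z^*\|$.

(B) Let $a$ minimize $f$ locally on $A_1\cap\dots\cap A_k\cap\{g_1=\dots=g_p=0\}$. Then there are $\lambda\ge0$, $\mu\in\mathbb R^p$ and $a_l^*\in N(A_l,a)$, not all zero, with $0\in\lambda\partial f(a)+\sum\partial(\mu_ig_i)(a)+\sum a_l^*$ (see [14, Theorem 5.21] and [15, 6.42, 10.9]).

(C) Let $\bar a\in A$, and suppose that $0\in\partial\langle w^*,\Phi\rangle(\bar a)+N(A,\bar a)$ only for $w^*=0$. Then, for some $\kappa$, $d(a,A\cap\Phi^{-1}(w))\le\kappa\|\Phi(a)-w\|$ for $a\in A$ near $\bar a$ and $w$ near $\Phi(\bar a)$ (see [15, 9.43, 9.44]).

(D) Let $A_j\to A$ in the Painlevé–Kuratowski sense. Then each $a^*\in N(A,a)$ is, along a subsequence, a limit of normals $a_j^*\in N(A_j,a_j)$ with $a_j\to a$ (see [15, 6.18]).

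The first lemma is a Baire category argument of a familiar type.

**Lemma 1.1.** *Let $X$ be Euclidean, $g:X\to\mathbb R^p$, and let $M\subset X\times Z$ be nonempty and locally closed. Suppose that, for each $(x,z)\in M$, the mapping $g$ vanishes at $x$, is Lipschitz near $x$ and is directionally differentiable at $x$. Then there is $(x_0,z_0)\in M$ such that*

$$g'(x_0;v+u)=g'(x_0;v)\quad\text{for all } v\in X \text{ and } (u,w)\in T(M,(x_0,z_0)).$$

*Proof.* The statement being local, we may suppose $g$ Lipschitz on $X$. For $v$ in a countable dense set and integers $j,k\ge1$, let $M_j(v,k)$ consist of the $(x,z)\in M$ such that

$$\|t^{-1}g(x+tv)-s^{-1}g(x+sv)\|\le1/k\quad\text{for all } s,t\in\,]0,1/j].$$

For fixed $(v,k)$ these sets are closed in $M$ and cover $M$. Hence the union of their interiors in $M$ is dense. Choose $(x_0,z_0)$ in all these countably many dense open sets.

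Let $(x_n,z_n)=(x_0,z_0)+t_n(u_n,w_n)\in M$, with $t_n\downarrow0$ and $(u_n,w_n)\to(u,w)$. Given $(v,k)$, some $M_j(v,k)$ contains $(x_n,z_n)$ for all large $n$. Take $t=t_n$ in its definition, let $n\to\infty$ and then $s\downarrow0$. This gives $\|g'(x_0;u+v)-g'(x_0;v)\|\le1/k$. The conclusion follows by density. □

The second lemma will serve to pass from finite dimensional subspaces to $X$. Fix an ultrafilter on $\mathcal F$ containing all the sets $\{L:L\supset L_0\}$; limits in $L$ are taken along it. If the functionals $x_L^*\in L^*$ have bounded norms, then $\lim x_L^*$ denotes the element $u\mapsto\lim\langle x_L^*,u\rangle$ of $X^*$.

**Lemma 1.2.** *i) If $f$ is Lipschitz near $0$ and $x_L^*\in\partial(f|_L)(0)$, then $\lim x_L^*\in\partial_Af(0)$.*

*ii) Let $G$ have closed graph and be pseudo-Lipschitzian around $(0,0)$. Let $\|z_L^*\|\le1$ and $z^*=\lim z_L^*$. If $x_L^*$ belongs to $D^*(G|_L)(0,0)(z_L^*)$ (resp. to its convex hull), then $\lim x_L^*$ belongs to $D_A^*G(0,0)(z^*)$ (resp. to its weak-star closed convex hull).*

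*Proof.* i) Extend $x_L^*$ to $X$ with the same norm. On $L$ it is a limit of Fréchet subgradients of $f|_L$ at points tending to $0$. By the Hahn–Banach theorem, the extension therefore lies in $\limsup_{x\to0}\partial^-f_{x+L_0}(x)$ whenever $L\supset L_0$. This set is weak-star closed, and i) follows.

ii) Let $(x^*,-z_1^*)$, with $\|z_1^*\|\le2$, be a Fréchet normal to $Gr(G|_L)$ at a point $(x,z)$ near the origin. Comparing $z'$ with a nearest point of $G(x')$, we get on $L\times Z$

$$\langle x^*,x'-x\rangle-\langle z_1^*,z'-z\rangle\le2\Delta_G(x',z')+o(\|x'-x\|+\|z'-z\|).$$

So this normal is a Fréchet subgradient of the restriction of $2(1+\gamma)d(\cdot\,;Gr\,G)$ to $L\times Z$. The first assertion now follows from the argument of i).

For the second, fix $u\in X$. For $L\ni u$, choose an element of $D^*(G|_L)(0,0)(z_L^*)$ whose value at $u$ is at least $\langle x_L^*,u\rangle$. The first assertion gives $\langle\lim x_L^*,u\rangle\le\sup\langle D_A^*G(0,0)(z^*),u\rangle$, and we conclude by separation. □

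**2. Stability under continuous perturbations.** In this section $X$ is Euclidean. With $g=(g_1,\dots,g_p)$, we consider the system

$$(\Sigma)\qquad x\in S,\qquad z\in G(x)\cap D,\qquad g(x)=0 .$$

Put

$$E=Gr\,G\times S\times D,\qquad\Phi(x,z,s,d)=(x-s,\;z-d,\;g(x)).$$

We identify a solution $(x,z)$ of $(\Sigma)$ with the zero $(x,z,x,z)$ of $\Phi$ in $E$.

**Definition 2.1.** A solution $a$ is *stable* if for every $r>0$ there is $\varepsilon>0$ such that each continuous mapping $\Psi$ on $E\cap B(a,r)$ with $\sup\|\Psi-\Phi\|\le\varepsilon$ has a zero.

This is the classical notion of an essential, or robust, zero (see for instance [6]). Clearly a solution which is a limit of stable solutions is stable.

Denote by $m$ the codimension of the affine hull of $D$. Put

$$\mathcal D^*G(x,z)(z^*)=\begin{cases}D^*G(x,z)(z^*)&\text{if } m\le2,\\ \operatorname{co}D^*G(x,z)(z^*)&\text{if } m\ge3.\end{cases}$$

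We will use two assumptions at a solution $\bar a=(\bar x,\bar z)$.

(H) The sets $S$ and $D$ are closed and convex, and $g$ is Lipschitz near $\bar x$. The mapping $G$ has closed graph and convex values, and is pseudo-Lipschitzian around $\bar a$.

(Q) The relations $z^*\in N(D,\bar z)$ and

$$0\in\mathcal D^*G(\bar x,\bar z)(z^*)+\sum_{i=1}^p\partial(\mu_ig_i)(\bar x)+N(S,\bar x)$$

hold only for $z^*=0$ and $\mu=0$.

By (A) and compactness, (H) and (Q) together persist at all nearby solutions. By (A) and the sum rule, they also imply the hypothesis of (C) for $E$ and $\Phi$. Hence

$$d(a,E\cap\Phi^{-1}(w))\le\kappa\|\Phi(a)-w\|\quad\text{for } a\in E\text{ near }\bar a\text{ and } w\text{ near }0. \tag{2.1}$$

We begin with two ways of transferring stability.

**Lemma 2.2.** *Let $a$ be stable and $\Phi$ continuous on $B(a,r)$. Let $\rho_j$ be continuous mappings of $E\cap B(a,r)$ into sets $E_j$, converging uniformly to the identity. If $\Psi_j$ is continuous on $E_j\cap B(a,r)$ and $\sup\|\Psi_j-\Phi\|\to0$ on these sets, then for large $j$ the mappings $\Psi_j$ have zeros tending to $a$.*

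*Proof.* For each $r'<r$, the mappings $\Psi_j\circ\rho_j$ converge to $\Phi$ uniformly on $E\cap B(a,r')$. □

**Lemma 2.3.** *Let two systems have the same closed set $E$ and continuous mappings $\Phi,\Phi'$ with the same zeros. Suppose that the segment $[\Phi(a),\Phi'(a)]$ avoids $0$ at every other point $a\in E$. Then the two systems have the same stable solutions.*

*Proof.* Suppose that, on a compact set $C=E\cap B(a,r)$, $\Phi$ is the uniform limit of continuous mappings $\Phi_k$ without zeros. Given $\varepsilon>0$, choose $\delta>0$ such that $\|\Phi-\Phi'\|\le\varepsilon$ on $C\cap\{\|\Phi\|\le2\delta\}$. Let $\theta:C\to[0,1]$ be continuous, equal to $0$ where $\|\Phi\|\le\delta$ and to $1$ where $\|\Phi\|\ge2\delta$.

The mapping $\Xi=\Phi+\theta(\Phi'-\Phi)$ is within $\varepsilon$ of $\Phi'$, and it is bounded away from $0$ where $\|\Phi\|\ge\delta$. Elsewhere $\Xi+\Phi_k-\Phi=\Phi_k$. So, for large $k$, $\Xi+\Phi_k-\Phi$ has no zero and is within $2\varepsilon$ of $\Phi'$. The roles of $\Phi$ and $\Phi'$ are symmetric. □

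Let $a_j=(x_j,z_j)\to\bar a$ be solutions and let $t_j\to0$, $t_j>0$. The *rescaled systems* have the data

$$S_j=\frac{S-x_j}{t_j},\quad D_j=\frac{D-z_j}{t_j},\quad G_j(u)=\frac{G(x_j+t_ju)-z_j}{t_j},\quad g^j(u)=\frac{g(x_j+t_ju)}{t_j}.$$

Their sets and mappings are $E_j=(E-a_j)/t_j$ and $\Phi_j(a)=\Phi(a_j+t_ja)/t_j$. We put

$$\rho_j(u,w,s,d)=(u,\Pi_{G_j(u)}w,\Pi_{S_j}s,\Pi_{D_j}d)\in E_j. \tag{2.2}$$

If $G$ has closed convex values and $\Delta_G$ is finite and continuous near $\bar a$, then $(x,z)\mapsto\Pi_{G(x)}z$ is continuous near $\bar a$, by uniqueness of nearest points. In this case $\rho_j$ is continuous on any fixed ball for large $j$.

**Lemma 2.4.** *Assume (H) at $\bar a$. Along a subsequence, the rescaled systems converge to a system $(\hat\Sigma)$, called a blow-up, which is solved by the origin and has the following properties.*

*i) The sets $\hat S,\hat D$ are closed and convex, and $\hat D$ has codimension $m$. The mappings $\hat g$ and $\hat G$ are Lipschitzian on $X$, and $\hat G$ has nonempty closed convex values.*

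*ii) At every point, the normal cones to $\hat S$, $\hat D$, $Gr\,\hat G$ and the sets $\partial(\mu_i\hat g_i)$ are contained in the corresponding sets for $(\Sigma)$ at $\bar a$.*

*iii) Suppose that the origin is stable for $(\hat\Sigma)$. If $\Psi_j$ is continuous on $E\cap B(a_j,t_j)$ and $\sup\|\Psi_j-\Phi\|=o(t_j)$, then $\Psi_j$ has a zero for all large $j$ in the subsequence.*

*Proof.* The functions $g^j$, $\Delta_{G_j}$, $d(\cdot,S_j)$ and $d(\cdot,D_j)$ vanish at the origin, and they are equi-Lipschitz on balls whose radii tend to infinity. By Ascoli's theorem they converge locally uniformly along a subsequence. Hence the convex sets $S_j$, $D_j$ and $G_j(u)$ converge, and so do the graphs of the $G_j$. The set $\hat D$ contains $D-\bar z$ and lies in its linear span. This proves i).

Assertion ii) is (D), applied also to the epigraphs of the functions $\mu_ig_i^j$. Finally, $\rho_j$ tends to the identity uniformly on bounded subsets of $\hat E$, so iii) follows from Lemma 2.2. □

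We first prove stability for linear equations. The lifting of paths used below is standard in the theory of Lipschitz quotient mappings [1], and the use of Brouwer's theorem for multiplier rules is that of [8, 11].

**Proposition 2.5.** *Assume that (H) and (Q) hold at the origin, that $S$ and $D$ are linear subspaces and that $g$ is linear. Then the origin is stable.*

*Proof.* Let $\pi$ be the orthogonal projection of $Z$ onto $D^\perp$, and let $\mathbb B$ be the unit ball of $D^\perp$. Put $L=S\cap\ker g$ and $A=Gr\,G\cap(L\times Z)$. Near the origin, $\rho(x,z)=(x,\Pi_{G(x)}z)$ is a continuous retraction of $L\times Z$ onto $A$.

We claim that there are continuous mappings $\sigma=(\xi,\zeta):\mathbb B\to A$, with values arbitrarily close to the origin, such that $\pi\zeta$ has no zero on the boundary of $\mathbb B$ and has nonzero Brouwer degree at $0$. For $m=0$ we take $\sigma=0$. Otherwise it suffices to define $\sigma$ on the unit sphere and to put $\sigma(ty)=\rho(t\sigma(y))$ for $0\le t\le1$.

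By (2.1), for small $(x,z)\in A$ and small $w\in D^\perp$ there is $(x',z')\in A$ with

$$\pi z'=w,\qquad\|(x',z')-(x,z)\|\le\kappa\|w-\pi z\|. \tag{2.3}$$

*Case $m=1$.* Apply (2.3) at the origin with two opposite values of $w$.

*Case $m=2$.* Identify $D^\perp$ with $\mathbb C$. Any short rectifiable path starting at $\pi z$, where $(x,z)\in A$ is small, lifts to a path in $A$ which starts at $(x,z)$ and is at most $\kappa$ times as long. To see this, apply (2.3) successively along finer and finer subdivisions and use Ascoli's theorem.

Fix a small $\tau>0$ and let $n$ be an integer. Starting at the origin, lift the segment $[0,\tau/n]$ and then $n$ turns of the circle of radius $\tau/n$. From the point reached after $k$ turns, lift the segment $[\tau/n,\tau]$, and call its endpoint $b_k$. All these paths stay in the ball of radius $9\kappa\tau$, whatever $n$ is.

For large $n$, two of the points $b_0,\dots,b_n$, say $b_k$ and $b_l$ with $k<l$, are so close that $|\pi z-\tau|<\tau$ on $\rho([b_k,b_l])$. This arc closes up the lifted path from $b_k$ to $b_l$. We obtain a loop in $A$ along which $\pi z$ has winding number $l-k\neq0$.

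*Case $m\ge3$.* Let $z^*\in D^\perp$ be a unit vector. By (Q), the compact convex set $\operatorname{co}D^*G(0,0)(z^*)$ does not meet $L^\perp$. So some $u\in L$ satisfies $\langle x^*,u\rangle<0$ on this set, and by (A) the same $u$ serves for all nearby $z^*$. A partition of unity gives a continuous mapping $u$ from the sphere into $L$ with

$$\langle x^*,u(z^*)\rangle<0\quad\text{for all } x^*\in D^*G(0,0)(z^*). \tag{2.4}$$

Fix a small $\tau>0$. We show that, for small $t>0$,

$$\Delta_G(tu(z^*),-\tau z^*)<\tau\quad\text{for all unit } z^*\in D^\perp. \tag{2.5}$$

Otherwise there are $t_j\downarrow0$ and $z_j^*\to z^*$ with $\Delta_G(t_ju(z_j^*),-\tau z_j^*)\ge\tau\ge\Delta_G(0,-\tau z_j^*)$. In the limit $\Delta_G(0,-\tau z^*)=\tau$, so $\Pi_{G(0)}(-\tau z^*)=0$. The mean value inequality [14, Corollary 3.51] and (A) give $(x^*,w^*)\in\partial\Delta_G(0,-\tau z^*)$ with $\langle x^*,u(z^*)\rangle\ge0$.

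Consider a Fréchet subgradient of $\Delta_G$ at a nearby point $(x,w)$, and let $z=\Pi_{G(x)}w$. Its second component is $(w-z)/\|w-z\|$. It is also a Fréchet normal to $Gr\,G$ at $(x,z)$, because $\Delta_G(x',z'+w-z)\le\Delta_G(x,w)$ for $(x',z')\in Gr\,G$. Passing to the limit, we get $w^*=-z^*$ and $x^*\in D^*G(0,0)(z^*)$. This contradicts (2.4).

Now put $\sigma(z^*)=\rho(tu(z^*),-\tau z^*)$. By (2.5), $\|\zeta(z^*)+\tau z^*\|<\tau$, whence $\langle z^*,\zeta(z^*)\rangle<0$. So $\pi\zeta$ has degree $(-1)^m$. The claim is proved.

By (Q) with $z^*=0$, the linear mapping $(x,s)\mapsto(x-s,g(x))$ from $X\times S$ to $X\times\mathbb R^p$ is onto. Let $(R_1,R_2)$ be a linear right inverse. For $y\in\mathbb B$, and for $w\in X\times\mathbb R^p$ and $e\in D$ of norm at most $\eta$, define $\Theta(y,w,e)=(x,z,s,d)\in E$ by

$$x=\xi(y)+R_1w,\quad s=\xi(y)+R_2w,\quad z=\Pi_{G(x)}\zeta(y),\quad d=z-\pi z-e.$$

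Up to the order of the components, $\Phi\circ\Theta(y,w,e)=(\pi z,w,e)$. For small $\eta$, the linear homotopy from this mapping to $(\pi\zeta(y),w,e)$ has no zero on the boundary of the domain. Hence $\Phi\circ\Theta$ has nonzero degree, and every sufficiently close continuous mapping has a zero. The values of $\Theta$ can be taken arbitrarily close to the origin, so the origin is stable. □

The next proposition is the main step, and it is the place where the separation of the equations is used. In (2.7) the subdifferentials are evaluated at unrelated points.

**Proposition 2.6.** *Let $S$ and $D$ be linear subspaces. Let $G$ be Lipschitzian on $X$ with nonempty closed convex values and $0\in G(0)$. Let $g$ be Lipschitz and positively homogeneous. Assume (Q) at the origin and*

$$g(v+x)=g(v)\quad\text{for all } v\in X\text{ and all solutions }(x,z). \tag{2.6}$$

*Assume also that, for some $c>0$,*

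$$\big\|(x_0^*+x_1^*+\dots+x_p^*,-z^*)+n^*\big\|\ge2c\Big(\|z^*\|+\sum|\mu_i|\Big) \tag{2.7}$$

*whenever $n^*\in S^\perp\times D^\perp$, $x_0^*\in D^*G(x_0,z)(z^*)$ and $x_i^*\in\partial(\mu_ig_i)(x_i)$, where $(x_0,z)\in Gr\,G$ and $x_1,\dots,x_p\in X$ are arbitrary. Then the origin is stable.*

*Proof.* For $p=0$ this is Proposition 2.5. Let $p\ge1$, let $\beta>0$ be a Lipschitz constant of $g_p$, and put

$$M'=\{(x,z)\in Gr\,G\cap(S\times D):\ g_i(x)=0\text{ for } i\ne p\}.$$

We first prove the following comparison principle: if $(x,z)\in M'$ and $g_p(x)>0$, then

$$g_p(v+x)-g_p(v)\ge(c/\beta)\,g_p(x)\quad\text{for all } v\in X. \tag{2.8}$$

On the closed set $M'_+=M'\cap\{g_p\ge0\}$ consider

$$\varphi(x',z')=g_p(v+x')-g_p(v)+c\,\|(x',z')-(x,z)\|.$$

Since $g_p(v+x')-g_p(v)\ge g_p(x')-2\beta\|v\|$, the function $\varphi$ is coercive on $M'_+$. Let $(x_1,z_1)$ be a minimizer.

Suppose that $g_p(x_1)>0$. Then $(x_1,z_1)$ minimizes $\varphi$ locally on $M'$. Apply (B) and call $\mu_p\ge0$ the multiplier of $\varphi$. We obtain elements as in (2.7), with $x_p^*\in\partial(\mu_pg_p)(v+x_1)$, for which the left side of (2.7) is at most $c\mu_p$. Therefore $z^*=0$ and $\mu=0$. Then $x_0^*=0$ by (A), and so $n^*=0$. This contradicts the nontriviality in (B).

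Thus $(x_1,z_1)$ is a solution, and (2.6) gives

$$g_p(v+x)-g_p(v)=\varphi(x,z)\ge\varphi(x_1,z_1)\ge c\|x_1-x\|\ge(c/\beta)\,g_p(x).$$

This is (2.8).

By Rademacher's theorem, $g_p$ has a Fréchet derivative $\ell$ at some point $v$. By homogeneity,

$$\ell(x)=\lim_{t\downarrow0}\big[g_p(t^{-1}v+x)-g_p(t^{-1}v)\big].$$

Let $(x,z)\in M'$. If $g_p(x)>0$, then $\ell(x)>0$ by (2.8). If $g_p(x)<0$, then $\ell(x)<0$, because the hypotheses are unchanged when $g_p$ is replaced by $-g_p$. If $g_p(x)=0$, then $\ell(x)=0$ by (2.6).

Consequently, replacing $g_p$ by $\ell$ does not change the solutions, and by Lemma 2.3 it does not change the stable solutions. The new system again satisfies all the hypotheses. Indeed $\ell$ vanishes on the solutions, and $\mu_p\ell\in\partial(\mu_pg_p)(0)$ for every real $\mu_p$, since $\ell$ is the derivative of $g_p$ at $tv$ for all $t>0$.

We may therefore replace the other equations in the same way, one after another. After $p$ steps Proposition 2.5 applies. □

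**Theorem 2.7.** *Let (H) and (Q) hold at a solution $\bar a=(\bar x,\bar z)$ of $(\Sigma)$. Assume that $g$ is directionally differentiable at $x$ for every solution $(x,z)$ near $\bar a$. Then $\bar a$ is stable.*

*Proof.* It is enough to find stable solutions arbitrarily close to $\bar a$.

Fix $s_0\in\operatorname{ri}S$ and $d_0\in\operatorname{ri}D$. By (2.1), for small $t>0$ there is $(x,z,s,d)\in E$, at distance $O(t)$ from $\bar a$, with

$$x-s=t(s_0-\bar x),\qquad z-d=t(d_0-\bar z),\qquad g(x)=0.$$

For small $t$ the point $s_0+s-\bar x$ lies in $\operatorname{ri}S$, and hence so does $x=(1-t)s+t(s_0+s-\bar x)$. In the same way $z\in\operatorname{ri}D$. So $(x,z)$ is a solution, and near it $S$ and $D$ coincide with their affine hulls.

Apply Lemma 1.1 to the set $M$ of solutions in a small open neighborhood of $(x,z)$. We obtain a solution $a_0=(x_0,z_0)$, at which (H) and (Q) hold. Let $(\hat\Sigma)$ be a blow-up with $a_j=a_0$ for all $j$. Then $\hat S$ and $\hat D$ are subspaces, and $\hat g=g'(x_0;\cdot)$ is positively homogeneous.

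If $\hat a$ solves $(\hat\Sigma)$, then $\rho_j(\hat a)\to\hat a$ and $\Phi(a_0+t_j\rho_j(\hat a))=o(t_j)$. By (2.1) at $a_0$, it follows that $\hat a\in T(M,a_0)$. The choice of $a_0$ now gives (2.6) for $(\hat\Sigma)$.

By (Q), (A) and compactness, an inequality (2.7) holds for the coderivative and the subdifferentials of $(\Sigma)$ at the single point $a_0$. By Lemma 2.4 ii), it holds for those of $(\hat\Sigma)$ at arbitrary points, and $(\hat\Sigma)$ satisfies (Q). Proposition 2.6 shows that the origin is stable for $(\hat\Sigma)$.

If $a_0$ were not stable, there would be continuous mappings $\Psi_j$ without zeros on a fixed neighborhood of $a_0$ in $E$, with $\|\Psi_j-\Phi\|\le t_j^2$. This contradicts Lemma 2.4 iii). □

For a smaller class of equations the stability has a uniform linear rate.

**Corollary 2.8.** *Let (H) and (Q) hold at $\bar a$. Assume that $g_i=\varphi_i\circ\theta$, where $\theta$ is a $C^1$ mapping into a Euclidean space and each $\varphi_i$ is a difference of finite convex functions. Then there are $k,\varepsilon_0>0$ with the following property. For every solution $a$ near $\bar a$ and every $\varepsilon\in\,]0,\varepsilon_0]$, each continuous $\Psi$ on $E\cap B(a,k\varepsilon)$ with $\|\Psi-\Phi\|\le\varepsilon$ has a zero.*

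*Proof.* Otherwise there are solutions $a_j\to\bar a$, numbers $\varepsilon_j\le j^{-2}$ and continuous mappings $\Psi_j$ without zeros on $E\cap B(a_j,j\varepsilon_j)$, with $\|\Psi_j-\Phi\|\le\varepsilon_j$. Take a blow-up with $t_j=j\varepsilon_j$. By Ascoli's theorem applied to the convex parts of $\varphi_i$, each $\hat g_i$ is a difference of finite convex functions, and so it is directionally differentiable. By Lemma 2.4 ii) and Theorem 2.7, the origin is stable for the blow-up. This contradicts Lemma 2.4 iii). □

**3. Necessary optimality conditions.** We return to the problem (P), where $X$ is a Banach space, $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$. As in [5], $K\subset Y$ is a convex set with nonempty interior and $0\in K\setminus\operatorname{int}K$. A feasible point $\bar x$ *solves (P) locally in* $\bar y\in F(\bar x)$ if $\bar y-y\notin\operatorname{int}K$ for all feasible $x$ near $\bar x$ and all $y\in F(x)$. We fix $\bar z\in G(\bar x)\cap D$ and a sequence $t_j\downarrow0$.

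**Definition 3.1.** Let $\hat G:X\rightrightarrows Z$ have closed graph containing $(0,0)$ and be pseudo-Lipschitzian around this point. We call $\hat G$ *tangent* to $G$ at $(\bar x,\bar z)$ if

$$t_j^{-1}d\big(\bar z+t_jw,\;G(\bar x+t_ju_j)\big)\to0\quad\text{whenever } w\in\hat G(u)\text{ and } u_j\to u.$$

For single-valued mappings this means $t_j^{-1}[g(\bar x+t_ju_j)-g(\bar x)]\to\hat g(u)$. So a Lipschitz Hadamard directional derivative is tangent for every sequence $(t_j)$. The same is true of the contingent derivative of a semidifferentiable set-valued mapping, when this derivative is pseudo-Lipschitzian around the origin.

In finite dimensions, the proof of Lemma 2.4 shows that every pseudo-Lipschitzian mapping with closed graph has a tangent mapping along a subsequence. Its coderivative is contained in that of the original mapping.

In the rest of this section we make the following assumptions.

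(T1) The sets $S$ and $D$ are closed and convex.

(T2) The mapping $G$ has closed convex values, $\Delta_G$ is finite and continuous near $(\bar x,\bar z)$, and the $g_i$ are continuous near $\bar x$.

(T3) The mappings $\hat F$, $\hat G$ and the functions $\hat g_i$ are tangent to $F$, $G$ and $g_i$ at $(\bar x,\bar y)$, $(\bar x,\bar z)$ and $\bar x$. The mapping $\hat G$ has convex values, and the $\hat g_i$ are directionally differentiable near $0$.

The *tangent system* is

$$u\in T(S,\bar x),\qquad w\in\hat G(u)\cap T(D,\bar z),\qquad\hat g(u)=0.$$

We first obtain a theorem of Lyusternik type, in which the qualification condition bears on the tangent system only.

**Proposition 3.2.** *Let $X$ be finite dimensional, and let the tangent system satisfy (Q) at the origin. Then, for each of its solutions $(u,w)$ near the origin, there are $(u_j,w_j)\to(u,w)$ such that $(\bar x+t_ju_j,\bar z+t_jw_j)$ solves $(\Sigma)$ for all large $j$.*

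*Proof.* By Theorem 2.7, $(u,w)$ is a stable solution of the tangent system. Let $\hat E$ and $\hat\Phi$ be the set and the mapping of that system, and rescale $(\Sigma)$ at $(\bar x,\bar z)$.

By (T2), $\Phi_j$ and the mappings $\rho_j$ of (2.2) are continuous on a fixed ball around $(u,w)$ for large $j$. By Definition 3.1, the convexity of $S$ and $D$, and compactness, $\Phi_j\to\hat\Phi$ uniformly on this ball, and $\rho_j$ tends to the identity uniformly on its intersection with $\hat E$. It remains to apply Lemma 2.2 with $\Psi_j=\Phi_j$. □

**Theorem 3.3.** *Assume (T1)–(T3), and let $\bar x$ solve (P) locally in $\bar y$. Let $m$ be the codimension of the affine hull of $D$.*

*i) If $m\le2$, there is a nonzero triple $(y^*,z^*,\mu)$ such that $\langle y^*,y\rangle\ge0$ for all $y\in K$, $z^*\in N(D,\bar z)$ and*

$$0\in D_A^*\hat F(0,0)(y^*)+D_A^*\hat G(0,0)(z^*)+\sum_{i=1}^p\partial_A(\mu_i\hat g_i)(0)+N(S,\bar x). \tag{3.1}$$

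*ii) If $m\ge3$, either the same conclusion holds, or it holds with $y^*=0$ and with $D_A^*\hat G(0,0)(z^*)$ replaced by its weak-star closed convex hull.*

*Proof.* Suppose first that $X$ is finite dimensional. If (Q) fails for the tangent system at the origin, we have the required multipliers with $y^*=0$. So assume (Q).

Fix $k_0\in\operatorname{int}K$. Let $C$ be the nonempty compact convex set of those $y^*$ which are nonnegative on $K$ and satisfy $\langle y^*,k_0\rangle=1$. Put $\psi(y)=\max_{y^*\in C}\langle y^*,y\rangle$. By separation, $\psi(y)<0$ implies $-\tau y\in\operatorname{int}K$ for some $\tau>0$.

Let $(u,w)$ be a solution of the tangent system near the origin, and let $y\in\hat F(u)$. By Proposition 3.2 and Definition 3.1, there are feasible points $\bar x+t_ju_j$ and vectors $y_j\to y$ with $\bar y+t_jy_j\in F(\bar x+t_ju_j)$. If $\psi(y)<0$, then $-t_jy_j\in\operatorname{int}K$ for large $j$, contrary to optimality.

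Hence the origin minimizes $\psi(y)$ locally, subject to

$$(u,y)\in Gr\,\hat F,\quad(u,w)\in Gr\,\hat G,\quad(u,w)\in T(S,\bar x)\times T(D,\bar z),\quad\hat g(u)=0.$$

Now (B) gives (3.1) with $y^*\in\lambda C$ and $z^*\in N(D,\bar z)$. If $(y^*,z^*,\mu)$ were zero, then $\lambda$ would be zero, and by (A) so would all the normals in (B). Thus the triple is nonzero.

In the general case, apply this result to the restriction of (P) to $\bar x+L$, for each $L\in\mathcal F$. Normalize the triples by $\|y_L^*\|+\|z_L^*\|+\|\mu_L\|=1$. Their limit is nonzero, since they lie in a fixed finite dimensional space. One of the alternatives of the theorem holds for all $L$ in a member of the ultrafilter.

By (A), the terms coming from $\hat F$, $\hat G$ and $\hat g_i$ are bounded independently of $L$. By Lemma 1.2, their limits belong to the required sets; for $\hat g_i$ we may suppose the sign of $\mu_{L,i}$ constant. Let $x^*$ be the sum of these limits. For $s\in S$, the corresponding sum in $L^*$ is nonnegative at $s-\bar x$ as soon as $L$ contains this vector. Therefore $-x^*\in N(S,\bar x)$. □

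**Corollary 3.4.** *Let $S\subset\mathbb R^n$ be closed and convex. Let $\bar x$ minimize $f_0$ locally subject to*

$$x\in S,\qquad f_k(x)\le0\ \ (1\le k\le q),\qquad g_i(x)=0\ \ (1\le i\le p).$$

*Assume that these functions have Lipschitz Hadamard directional derivatives $\hat f_k,\hat g_i$ at $\bar x$, and that the $g_i$ are continuous near $\bar x$. Assume also that the $\hat g_i$, with at most two exceptions, are directionally differentiable. Then there are $\lambda_k\ge0$ and $\mu_i\in\mathbb R$, not all zero, with $\lambda_kf_k(\bar x)=0$ for $k\ge1$ and*

$$0\in\sum_{k=0}^q\lambda_k\partial\hat f_k(0)+\sum_{i=1}^p\partial(\mu_i\hat g_i)(0)+N(S,\bar x). \tag{3.2}$$

*Proof.* The $f_k$ are continuous at $\bar x$, so the inactive inequalities may be discarded. Let $F$ be formed by $f_0$ and the active $f_k$, and let $K$ be the nonnegative orthant. Collect the exceptional equations in $G$, with $D=\{0\}$. Apply Theorem 3.3 i), the formula $D^*h(x)(y^*)=\partial\langle y^*,h\rangle(x)$ for Lipschitz $h$, and the sum rule. □

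REMARKS. 1) The hypotheses on the functions hold for all compositions of three kinds of mappings: continuous mappings differentiable at the relevant point, finite convex functions, and locally Lipschitz semialgebraic mappings.

2) If $g$ is differentiable at $\bar x$, then $\partial\hat g(0)=\{\nabla g(\bar x)\}$, so (3.2) contains Halkin's rule. If $g$ is Lipschitz near $\bar x$, then $\partial\hat g(0)\subset\partial g(\bar x)$ by (D), and $\operatorname{co}\partial\hat g(0)$ is the Michel–Penot subdifferential of $g$ at $\bar x$. So, for such data, (3.2) implies the separate forms of both corresponding rules, with the same multipliers.

3) Both implications are strict. Consider the minimization of $x_3$ subject to $x_3+|x_1|=0$ and $x_2+x_2^2\sin(1/x_2)=0$. The origin is not optimal. It satisfies the limiting rule and the Michel–Penot rule, but not (3.2).

**4. The case of three joint equations.** We finally show that the convex hull cannot be omitted when $m\ge3$, even for single-valued data.

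**Theorem 4.1.** *i) There is a Lipschitz, positively homogeneous, semialgebraic mapping $h:\mathbb R^5\to\mathbb R^3$ such that $0\in D^*h(0)(z^*)$ only for $z^*=0$, although the solution $0$ of $h(v)=0$ is not stable.*

*ii) There is a problem (P) with single-valued locally Lipschitz data, $S=X=\mathbb R^6$, $D=\{0\}\subset\mathbb R^3$ and $p=0$, which satisfies (T1)–(T3) at a solution, and for which (3.1) holds for no nonzero $(y^*,z^*)$.*

*Proof.* Consider the mappings $q:\mathbb C\to\mathbb C$ and $H:\mathbb C^2\to\mathbb C\times\mathbb R=\mathbb R^3$ which vanish at the origin and are given elsewhere by

$$q(v_1)=\frac{v_1^2}{|v_1|},\qquad H(v_1,v_2)=\frac{(2v_1\bar v_2,\;|v_1|^2-|v_2|^2)}{\|(v_1,v_2)\|}.$$

Thus $H$ is the homogeneous extension of the Hopf map. Identifying $\mathbb R^3\times\mathbb R$ with $\mathbb C^2$, put

$$h(v_1,v_2,s)=H\big(H(q(v_1),v_2),s\big),\qquad(v_1,v_2,s)\in\mathbb C^2\times\mathbb R=\mathbb R^5 .$$

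These mappings are Lipschitz, positively homogeneous, semialgebraic and norm preserving.

If $w$ makes an angle $\alpha$ with $H(v)$, then $w$ has a preimage making an angle $\alpha/2$ with $v$. This preimage lies within $\|w-H(v)\|$ of $v$. Hence $H(B(v,r))\supset B(H(v),r)$ for all $v$ and $r$, and the same is true of $q$. The property is preserved by composition and by products with the identity. So $h$ is metrically regular, and the coderivative criterion [15, 9.43] shows that $0\in D^*h(0)(z^*)$ only for $z^*=0$.

On the unit sphere $\mathbb S^4$, the mapping $(v_1,v_2,s)\mapsto(q(v_1),v_2,s)$ has degree two. It is followed by a mapping from $\mathbb S^4$ to $\mathbb S^3$. Since $\pi_4(\mathbb S^3)=\mathbb Z/2\mathbb Z$ (see [9]), their composition is null-homotopic. Hence so is $h:\mathbb S^4\to\mathbb S^2$.

Therefore $h|_{\mathbb S^4}$ extends continuously, and without zeros, to the closed upper hemisphere of $\mathbb S^5$. By approximation, the extension may be taken Lipschitz. Extending it by homogeneity, we obtain a Lipschitz mapping $k:\mathbb R^5\times\mathbb R_+\to\mathbb R^3$ which vanishes only at the origin and satisfies $k(\cdot,0)=h$. For $\varepsilon>0$ the mappings $k(\cdot,\varepsilon)$ have no zeros, and they converge uniformly to $h$ as $\varepsilon\downarrow0$. This proves i).

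For ii), take $F(v,t)=t$, $K=\mathbb R_+$ and $G(v,t)=k(v,t^2)$. The origin is the only feasible point, so it is a solution. Since $\|G(v,t)-h(v)\|=O(t^2)$, the mappings $\hat F=F$ and $\hat G(v,t)=h(v)$ are tangent. Relation (3.1) reads

$$0\in(0,y^*)+D^*h(0)(z^*)\times\{0\},$$

which forces $y^*=0$ and $z^*=0$. □

Adding linear equations in new variables gives examples for every $m\ge3$. The three components of $h$ are directionally differentiable, so Corollary 3.4 does apply to this problem. Hence the sum $\sum\partial(\mu_i\hat g_i)(0)$ in (3.2) cannot be replaced by $\partial(\sum\mu_i\hat g_i)(0)$ when $p\ge3$.

The convexity of the values of $G$ cannot be dropped either. Take $F(t)=t$, $G(t)=\{z\in\mathbb R:|z|\ge t^2\}$ and $D=\{0\}$. Then $t=0$ is the only feasible point, $\hat G\equiv\mathbb R$ is tangent to $G$, and (3.1) forces $y^*=z^*=0$.

Two questions are not settled here. The first is whether directional differentiability can be removed from Theorem 2.7. The second is whether several constraints of codimension two can be admitted, each with its own nonconvex coderivative.

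**References**

[1] Bates, S., Johnson, W.B., Lindenstrauss, J., Preiss, D. and Schechtman, G., *Affine approximation of Lipschitz functions and nonlinear quotients*, Geom. Funct. Anal. 9 (1999), 1092–1127.

[2] Bressan, A., *On the intersection of a Clarke cone with a Boltyanskii cone*, SIAM J. Control Optim. 45 (2007), 2054–2064.

[3] Corley, H.W., *Optimality conditions for maximizations of set-valued functions*, J. Optim. Theory Appl. 58 (1988), 1–10.

[4] Dontchev, A.L. and Rockafellar, R.T., *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM J. Optim. 6 (1996), 1087–1105.

[5] El Abdouni, B. and Thibault, L., *Optimality conditions for problems with set-valued objectives*, J. Appl. Anal. 2 (1996), 183–201.

[6] Franek, P. and Krčál, M., *Robust satisfiability of systems of equations*, J. ACM 62 (2015), Article 26.

[7] Gfrerer, H., *Linearized M-stationarity conditions for general optimization problems*, Set-Valued Var. Anal. 27 (2019), 819–840.

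[8] Halkin, H., *Implicit functions and optimization problems without continuous differentiability of the data*, SIAM J. Control 12 (1974), 229–236.

[9] Hatcher, A., *Algebraic Topology*, Cambridge University Press, Cambridge (2002).

[10] Ioffe, A.D., *Approximate subdifferentials and applications 3: the metric theory*, Mathematika 36 (1989), 1–38.

[11] Ioffe, A.D., *A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints*, Math. Programming 58 (1993), 137–145.

[12] Luc, D.T., *Contingent derivatives of set-valued maps and applications to vector optimization*, Math. Programming 50 (1991), 99–111.

[13] Luc, D.T. and Malivert, C., *Invex optimisation problems*, Bull. Austral. Math. Soc. 46 (1992), 47–66.

[14] Mordukhovich, B.S., *Variational Analysis and Generalized Differentiation I, II*, Springer, Berlin (2006).

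[15] Rockafellar, R.T. and Wets, R.J.-B., *Variational Analysis*, Springer, Berlin (1998).

[16] Treiman, J.S., *Lagrange multipliers for nonconvex generalized gradients with equality, inequality, and set constraints*, SIAM J. Control Optim. 37 (1999), 1313–1329.

[17] Ye, J.J., *Multiplier rules under mixed assumptions of differentiability and Lipschitz continuity*, SIAM J. Control Optim. 39 (2001), 1441–1460.

[18] Ye, J.J., *Nondifferentiable multiplier rules for optimization and bilevel optimization problems*, SIAM J. Optim. 15 (2004), 252–274.
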